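# The Exact Resilience of Byzantine Learning with Untrusted Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the general Byzantine learning problem, both the workers that compute gradients and the servers that hold the model may be malicious. El-Mhamdi et al. proved that their algorithm ByzSGD converges in an asynchronous network when fewer than a third of each kind are Byzantine, and described these fractions as optimal.

We show that neither fraction is optimal, and we determine the exact trade-off between them. Suppose that up to $f_{ps}$ of $n_{ps}\ge 2$ servers and up to $f_w$ of $n_w$ workers are Byzantine. With a bounded number of stochastic gradients, the correct servers can settle on a common $\epsilon$-stationary point of a smooth non-convex loss, with arbitrarily high probability, if and only if
$$n_w>\left\lfloor \frac{2n_{ps}}{\max\{2,\;n_{ps}-f_{ps}\}}\right\rfloor f_w .$$
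Our algorithm, WitnessSGD, is deterministic, uses no signatures, and tolerates adversarial message delays. It needs $\tilde O(\epsilon^{-4})$ gradients in any dimension, which is optimal up to a logarithm even without faults. The matching impossibility holds for randomized protocols, in synchronous networks, and for approximate agreement. If only convergence in the limit is required, as for ByzSGD, the exact condition is $n_w>2f_w$, with any number of Byzantine servers.

## 1 Introduction

**A trusted server is a weak point.** Most Byzantine-resilient learning algorithms protect a parameter server from its workers, and assume that the server itself is correct. El-Mhamdi, Guerraoui, Guirguis, Hoang and Rouault [1] removed this assumption by replicating the server. Their main theorem says that the gradient of the loss tends to zero at every correct server. Its proof also shows that the correct servers' models approach one another.

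The theorem requires $n_w\ge 3f_w+1$ and $n_{ps}\ge 3f_{ps}+2$. It also assumes that every pattern of message deliveries has positive probability, and that the noise is small relative to the gradient. It gives no rate.

**The one-third bound.** Later work obtained rates under adversarial delays, in systems where every node is both a worker and a server [2, 3]. These results still need more than two thirds of the nodes to be correct. With heterogeneous data that is necessary [2]. For identically distributed data, which is the setting of [1], there are two reasons to expect more.

First, a server does not have to act on the first $n_w-f_w$ gradients it receives. If they conflict, some are probably forged, so some correct worker has yet to answer, and the server can wait. Second, workers can act as *witnesses* of what the servers say. Having more correct workers should then make up for having fewer correct servers.

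**Contributions.** Let
$$h=\max\{2,\;n_{ps}-f_{ps}\},\qquad b=\lfloor 2n_{ps}/h\rfloor .$$
We prove that learning with a bounded number of gradients is possible exactly when
$$n_w>b\,f_w. \tag{1}$$
For $n_{ps}\ge3$, this condition includes the following cases.

| Byzantine servers | Necessary and sufficient |
|---|---|
| $f_{ps}<n_{ps}/3$ | $n_w>2f_w$ |
| $n_{ps}/3\le f_{ps}<n_{ps}/2$ | $n_w>3f_w$ |
| $n_{ps}/2\le f_{ps}<3n_{ps}/5$ | $n_w>4f_w$ |
| all but one | $n_w>n_{ps}f_w$ |

For example, with 6 servers and 20 workers the conditions of [1] allow $(f_{ps},f_w)=(1,6)$. Condition (1) allows $(1,9)$, $(2,6)$, $(3,4)$ and $(5,3)$. Our results are the following.

- Under (1), WitnessSGD brings all correct servers to the *same* $\epsilon$-stationary model with $\tilde O(\epsilon^{-4})$ gradients (Theorem 1). Delays are adversarial, and the usual bounded-variance assumption replaces the noise condition of [1].
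- The limit statement of [1] can be achieved whenever $n_w>2f_w$, for any number of Byzantine servers (Theorem 2).
- If (1) fails, no finite number of gradients suffices. If $n_w\le 2f_w$, even the limit statement is impossible (Theorem 3).
- Under (1), the servers can decide irrevocably if the network is synchronous or if most servers are correct (Theorem 4).

Section 2 gives the model. Section 3 describes WitnessSGD and Section 4 proves it correct. Section 5 proves that (1) is necessary, and Section 6 treats irrevocable decisions. Section 7 discusses related work and open questions.

## 2 Background and Model

### 2.1 System Model

**Communication.** As in [1], every server is linked to every worker and to every other server, and workers are not linked to one another. A receiver knows which neighbor sent a message. Messages between correct nodes eventually arrive, with no bound on the delay. There are no signatures and no common random string. Protocols may use private fair coins. We assume $n_{ps}\ge2$ and $f_{ps}<n_{ps}$, so that $b\ge2$.

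**Adversary.** Before the execution, the adversary corrupts at most $f_{ps}$ servers and at most $f_w$ workers. It chooses their messages and all delays. It knows the loss and sees everything that has happened so far, but it cannot predict future samples or coins.

### 2.2 Convergence Conditions

All nodes know an initial model $\theta_0\in\mathbb R^d$ and positive numbers $l,\Delta,\sigma$. Norms are Euclidean. We assume:

1. The gradient of the loss $L:\mathbb R^d\to\mathbb R$ is $l$-Lipschitz, and $L(\theta_0)-\inf L\le\Delta$.
2. All correct workers have the same stochastic gradient oracle. A call at $\theta$ uses a fresh independent sample and returns $g$ with $\mathbb E g=\nabla L(\theta)$ and $\mathbb E\|g-\nabla L(\theta)\|^2\le\sigma^2$.

Servers have no oracle. A model $\theta$ is *$\epsilon$-stationary* if $\|\nabla L(\theta)\|\le\epsilon$.

### 2.3 The Learning Task

**Definition.** A protocol solves *$(\epsilon,\rho)$-learning with budget $N$* if no correct worker ever makes more than $N$ oracle calls and if, for every instance and every adversary, both of the following hold with probability at least $1-\rho$.

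- *Validity.* Every model that a correct server ever holds as its output is $\epsilon$-stationary.
- *Agreement.* From some time on, all correct servers hold the same fixed model.

As in [1], agreement is an eventual property: a server may replace its output. This is the notion of stabilizing consensus [5].

## 3 WitnessSGD: Learning Beyond One Third

The algorithm has three components. The first gives each server accurate gradients. The second gives all correct servers the same eventual record of what each server has said. The third turns their slightly different measurements of a model into a common verdict. None uses the links between servers.

### 3.1 Patient Aggregation

Fix $2f_w+1$ disjoint groups of $q=\lfloor n_w/(2f_w+1)\rfloor$ workers. For an accuracy $\nu$ and a failure probability $\delta$, let
$$R=\lceil 8\ln(n_w/\delta)\rceil,\qquad B=\lceil 324\sigma^2/(q\nu^2)\rceil .$$
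A server runs $\mathsf{Estimate}(\theta,\nu)$ as follows.

1. It asks each worker for $R$ independent mini-batch gradients of size $B$ at $\theta$.
2. When a whole group has answered, it averages the answers across the group, which gives $R$ vectors. The group's *report* is the first of these that has more than $R/2$ of them within distance $2\nu/9$. If none qualifies, the group has no report.
3. It waits until some report has at least $f_w+1$ reports within distance $2\nu/3$, and returns that report.

In both counts, a vector counts itself. This is a median-of-means estimator (see [9, 10]) that waits for *consistent* answers instead of a fixed number of answers.

### 3.2 Witnessed Broadcast

A server $j$ *declares* a statement $\alpha$ by sending it to all workers. A correct worker that receives it forwards $(j,\alpha)$ to all servers. For $0\le k\le b-2$, a server *sees $(j,\alpha)$ at depth $k$* once at least $n_w-(k+1)f_w$ distinct workers have forwarded this pair to it. By convention, every pair is always seen at depth $b-1$. Greater depth means weaker evidence.

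To *broadcast* a message $m$, a server $p$ declares $\mathsf{init}(m)$. For each pair $(p,m)$, every server tracks:

- the condition $I_k$ that it sees $(p,\mathsf{init}(m))$ at depth $k$, for $0\le k\le b-1$;
- the number $C_k$ of servers $j$ for which it sees $(j,\mathsf{echo}(p,m))$ at depth $k$, for $0\le k\le b-2$. We set $C_{-1}=0$.

It applies the following rules, echoing and accepting each pair at most once.

- **Rule $E_k$**, for $0\le k\le b-1$. If $I_k$ holds and $C_{k-1}\ge kh/2$, declare $\mathsf{echo}(p,m)$.
- **Rule $A_k$**, for $0\le k\le b-2$. If $I_{k+1}$ holds and $C_k\ge (k+2)h/2$, *accept* $m$ from $p$.

Each further unit of depth thus requires $h/2$ further echoes. The idea of trading strength of evidence against number of supporters comes from protocols built on partial broadcast channels [6, 7].

### 3.3 The Cut Rule

Servers $1,\dots,f_{ps}+1$ are *proposers*. Each proposer broadcasts one candidate model. Each server broadcasts one positive integer *score* per proposer, which measures the gradient at that proposer's candidate. A fixed pass mark would not work, because a Byzantine proposer could choose a candidate on which correct servers fall on opposite sides of the mark. We therefore place the mark where few scores lie.

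A server regards $j$ as *exposed* once it has accepted from $j$ two different candidates, or two different scores for the same proposer. It ignores the candidates and scores of exposed servers, but it keeps applying the rules of Section 3.2 to all pairs.

For a proposer $p$, the server's *cut* $c_p$ is the smallest integer $c\ge2$ such that fewer than $h$ unexposed servers have an accepted score for $p$ in $\{c-1,c\}$. The server *approves* $p$ if $p$ is unexposed and the server's own score for $p$ is defined and less than $c_p$. Cuts and approvals are recomputed as messages arrive.

### 3.4 The WitnessSGD Algorithm

Set
$$T=\left\lfloor \frac{25\,l\Delta}{\epsilon^2}\right\rfloor+1,\qquad u=\frac{\epsilon}{2b+3},\qquad \delta=\frac{\rho}{(f_{ps}+1)(T+n_{ps})}.$$
Each server runs three tasks concurrently.

1. **Train** (proposers only). Start at $\theta=\theta_0$ and repeat the following at most $T$ times. Compute $g=\mathsf{Estimate}(\theta,\epsilon/10)$. If $\|g\|>2\epsilon/5$, replace $\theta$ by $\theta-g/l$. Otherwise broadcast $\theta$ as the candidate, hold it if no model is held yet, and stop training.
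2. **Score.** On accepting a first candidate $y$ from a proposer $p$, compute $g=\mathsf{Estimate}(y,u/2)$. Broadcast the score $\max\{1,\lceil(\|g\|-\epsilon/2)/u\rceil\}$ for $p$.
3. **Select.** Whenever some proposer is approved, hold the candidate of the approved proposer with the smallest index. Otherwise leave the output unchanged.

A worker forwards all declarations. It answers at most $T$ training requests from each proposer and at most $f_{ps}+1$ scoring requests from each server, always with the batch sizes prescribed above.

## 4 Correctness of WitnessSGD

**Theorem 1.** *Suppose $n_w>bf_w$. For every $\epsilon>0$ and $\rho\in(0,1)$, WitnessSGD solves $(\epsilon,\rho)$-learning with budget*
$$N=O\!\left((f_{ps}+1)\left[T+n_{ps}+\frac{f_w+1}{n_w}\cdot\frac{\sigma^2}{\epsilon^2}\,\bigl(T+b^2n_{ps}\bigr)\right]\log\frac{n_wn_{ps}T}{\rho}\right),$$
*where $T=O(1+l\Delta/\epsilon^2)$. In every execution, each correct server changes its output $O(n_{ps}^2)$ times.*

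We analyze the three components in order. Section 4.4 then derives convergence in the limit.

### 4.1 Accuracy of Aggregation

Call a group *clean* if all its workers are correct. Call an invocation of $\mathsf{Estimate}(\theta,\nu)$ *good* if every clean group produces a report within $\nu/3$ of $\nabla L(\theta)$.

**Lemma 1.** *Suppose $n_w>2f_w$. Conditionally on the past, an invocation by a correct server is good with probability at least $1-\delta$. A good invocation returns, and its result is within $\nu$ of $\nabla L(\theta)$.*

*Proof.* The $R$ averages of a clean group are independent and unbiased, with variance at most $\sigma^2/(qB)\le\nu^2/324$. By Chebyshev's inequality, each is within $\nu/9$ of $\nabla L(\theta)$ with probability at least $3/4$. By Hoeffding's inequality, more than $R/2$ of them are this accurate, except with probability $e^{-R/8}\le\delta/n_w$.

In that case every accurate average qualifies as a report. Moreover, any average that qualifies is within $2\nu/9$ of an accurate one, and hence within $\nu/3$ of $\nabla L(\theta)$. A union bound over the groups proves the first claim.

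At least $f_w+1$ groups are clean. In a good invocation their reports eventually arrive and are pairwise within $2\nu/3$, so the wait ends. At most $f_w$ groups are not clean, so the returned report is within $2\nu/3$ of a clean report. ∎

**Lemma 2.** *If its invocations are good, a correct proposer broadcasts an $(\epsilon/2)$-stationary candidate.*

*Proof.* Let $\nu=\epsilon/10$. An update is made only when $\|g\|>4\nu$. By smoothness,
$$L(\theta)-L(\theta-g/l)\ge\frac{\langle\nabla L(\theta),g\rangle}{l}-\frac{\|g\|^2}{2l}\ge\frac{\|g\|^2/2-\nu\|g\|}{l}\ge\frac{\|g\|^2}{4l}>\frac{\epsilon^2}{25\,l}.$$
So there are at most $T-1$ updates. When training stops, $\|\nabla L(\theta)\|\le5\nu=\epsilon/2$. ∎

### 4.2 Safety and Liveness of Witnessed Broadcast

**Lemma 3.** *Suppose $n_w>bf_w$ and at least two servers are correct. Then:*

1. *If a correct server broadcasts $m$, every correct server eventually accepts $m$ from it.*
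2. *If a correct server accepts $m$ from a correct server $p$, then $p$ has broadcast $m$.*
3. *If a correct server accepts $m$ from any server $p$, every correct server eventually does.*

*Proof.* At least $h$ servers are correct. Since $b+1>2n_{ps}/h$, the number of Byzantine servers is at most
$$n_{ps}-h<(b-1)h/2. \tag{2}$$
We use three facts about depths.

- **(W1)** A declaration by a correct server is eventually seen at every depth by every correct server. Indeed, at least $n_w-f_w$ workers forward it.
- **(W2)** If a correct server sees $(j,\alpha)$ at a depth $k\le b-2$ and $j$ is correct, then $j$ has already declared $\alpha$. Indeed, at least $n_w-(b-1)f_w>f_w$ workers forwarded the pair.
- **(W3)** If a correct server sees a pair at a depth $k\le b-2$, every correct server eventually sees it at depth $k+1$. Indeed, at most $f_w$ of the forwarding workers are Byzantine.

Fix $(p,m)$, and let $e$ be the number of correct servers that ever echo it.

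*Claim A: if $e\ge h/2$, every correct server accepts.* Consider the first correct server to echo, and let $E_k$ be the rule it uses. By (W2), the echoes it counts in $C_{k-1}$ all come from Byzantine servers. There are at least $kh/2$ of them, so (2) gives $k\le b-2$. By (W3) and (W1), every correct server eventually has
$$I_{k+1}\quad\text{and}\quad C_k\ge kh/2+e. \tag{3}$$
The two contributions add because the first comes from Byzantine servers and the second from correct ones. As $e\ge h/2$, condition (3) triggers $E_{k+1}$ at every correct server. Hence $e\ge h$, and (3) then triggers $A_k$ at every correct server.

*Claim B: if a correct server accepts, then $e\ge h/2$.* Let $A_k$ be the rule it uses. Suppose $k\le b-3$. By (W3), every correct server eventually has $I_{k+2}$ and $C_{k+1}\ge(k+2)h/2$. This triggers $E_{k+2}$, so $e\ge h$. Suppose instead $k=b-2$. The accepting server counts at least $bh/2$ echoes. By (2), more than $h/2$ of them are attributed to correct servers, and by (W2) those servers did echo.

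Claims A and B give part 3. If $p$ is correct and broadcasts $m$, then (W1) and rule $E_0$ make all correct servers echo, so Claim A gives part 1.

For part 2, let $A_k$ be the rule used. If $k\le b-3$, apply (W2) to $I_{k+1}$. If $k=b-2$, the proof of Claim B shows that a correct server has already echoed. The first one to do so had $I_{k'}$ for some $k'\le b-2$, as in Claim A, and (W2) applies again. ∎

### 4.3 Agreement on a Stationary Model

**Lemma 4.** *If all invocations by correct servers are good, then Validity and Agreement hold. In every execution, each correct server changes its output $O(n_{ps}^2)$ times.*

*Proof.* *Changes.* Apart from the end of its own training, a server's output can change only at three kinds of event: it accepts a first candidate from a proposer or a first score from some server for some proposer; it exposes a server; or it computes a score. There are $O(n_{ps}^2)$ such events.

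*Validity.* For each $c=2,\dots,c_p-1$, at least $h$ unexposed servers have a score for $p$ in $\{c-1,c\}$. Each server is counted for at most two values of $c$. Hence $(c_p-2)h\le2n_{ps}$, so $c_p\le b+2$ at all times. A server that approves $p$ has therefore given its candidate $y$ a score of at most $b+1$. It follows that
$$\|\nabla L(y)\|\le\epsilon/2+(b+1)u+u/2=\epsilon .$$
A proposer's own candidate is covered by Lemma 2.

*Agreement.* If only one server is correct, then $f_{ps}=n_{ps}-1$, so that server is a proposer. It eventually holds a model and changes it finitely often, as required.

Otherwise Lemma 3 applies. No correct server is ever exposed. After a finite time, all correct servers have exposed the same servers, have accepted the same candidates and scores from the others, and these records no longer change. They then have the same cuts.

Let $p$ be a proposer that is never exposed and has an accepted candidate. This candidate is unique, so every correct server scores it, and all these scores are eventually accepted everywhere. The gradient norms measured by two correct servers differ by at most $u$, so their scores differ by at most one.

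Suppose one correct score were below the final cut $c_p$ and another were at least $c_p$. Then all correct scores would lie in $\{c_p-1,c_p\}$. There are at least $h$ of them, which contradicts the definition of $c_p$. So all correct servers end up approving the same set of proposers.

This set is not empty. Some proposer is correct, and by Lemma 2 every correct server gives its candidate the score $1$, which is below every cut. All correct servers therefore select the same candidate. ∎

*Proof of Theorem 1.* Correct servers make at most $(f_{ps}+1)(T+n_{ps})$ invocations. By Lemma 1, all are good with probability at least $1-\rho$, and then Lemma 4 applies.

Since $q\ge n_w/(4(f_w+1))$, a request of accuracy $\nu$ costs a worker
$$RB=O\!\left(\Bigl(1+\frac{f_w+1}{n_w}\cdot\frac{\sigma^2}{\nu^2}\Bigr)\log\frac{n_w}{\delta}\right)$$
oracle calls. A worker answers at most $(f_{ps}+1)T$ requests with $\nu=\epsilon/10$, and at most $(f_{ps}+1)n_{ps}$ requests with $\nu=u/2$. Summing gives the budget. ∎

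**Complexity.** For a fixed system, the leading term of the budget is $\tilde O(l\Delta\sigma^2/\epsilon^4)$. In high dimension, $\Omega(l\Delta\sigma^2/\epsilon^4)$ oracle calls in total are necessary even without faults [4]. Scoring adds only a term of order $\sigma^2/\epsilon^2$, up to the logarithm. Correct servers make $O(n_{ps}^2)$ broadcasts, each costing $O(n_{ps}^2n_w)$ messages. Byzantine servers can cause additional forwarding, but cannot push a worker past its budget.

### 4.4 Convergence in the Limit

Run WitnessSGD with $\epsilon=\rho=2^{-t}$ for $t=1,2,\dots$, interleaving the runs fairly. By the Borel–Cantelli lemma, almost surely all but finitely many runs succeed. So under (1), for all large $t$, the correct servers settle in run $t$ on one common $2^{-t}$-stationary model. The first $t$ runs cost $O(t\,16^t)$ gradients.

If no bound on the cost is required, the number of Byzantine servers plays no role.

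**Theorem 2.** *Suppose $n_w>2f_w$, and let $f_{ps}<n_{ps}$ be arbitrary. There is a deterministic protocol in which, almost surely, every correct server $i$ outputs an infinite sequence $\theta_1^{(i)},\theta_2^{(i)},\dots$ such that, for all correct $i$ and $j$,*
$$\lim_{t\to\infty}\|\nabla L(\theta_t^{(i)})\|=0\qquad\text{and}\qquad\lim_{t\to\infty}\|\theta_t^{(i)}-\theta_t^{(j)}\|=0 .$$

*Proof.* Workers now answer all requests, sharing their time fairly among the servers. We first make $\mathsf{Estimate}$ return almost surely. Run attempts $a=1,2,\dots$ with failure probabilities $\delta2^{-a}$. Start attempt $a+1$ once $f_w+1$ groups have answered attempt $a$, which eventually happens. Keep all attempts open, and stop at the first result.

By Lemma 1, the result is inaccurate with probability at most $\delta$. If there is never a result, then every attempt is started and none is good, which has probability zero.

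To compute $\theta^{(i)}_t$, server $i$ restarts from $\theta_0$ and makes $t$ gradient steps of size $1/l$, with $\nu=4^{-t}$ and $\delta=2^{-t}$. Since $\sum_t t2^{-t}<\infty$, almost surely all these estimates are accurate for all large $t$.

Let $(x_t)$ be exact gradient descent from $\theta_0$ with step size $1/l$. The map $x\mapsto x-\nabla L(x)/l$ is 2-Lipschitz, so for large $t$,
$$\|\theta_t^{(i)}-x_t\|\le(2^t-1)\,4^{-t}/l\le 2^{-t}/l.$$
Finally, smoothness gives $\sum_t\|\nabla L(x_t)\|^2\le2l\Delta$, so $\nabla L(x_t)\to0$. Both limits follow. ∎

## 5 Optimality of the Resilience

We prove impossibility for a weaker task. Say that an execution *succeeds* if, from some time on, all correct servers hold $\epsilon$-stationary models that are pairwise within distance $\epsilon/l$. Otherwise it *fails*.

**Theorem 3.** *Suppose $n_w\le bf_w$, and let $\epsilon\le\min\{\sigma,\sqrt{l\Delta}\}/16$. No protocol with a finite budget has worst-case failure probability less than*
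$$\rho_0=\tfrac12(2b)^{-(b+1)} .$$
*This holds even in a synchronous network and with $d=1$. If $n_w\le2f_w$, then no protocol, with or without a budget, makes the gradient at a correct server tend to zero almost surely on every instance.*

The proof arranges copies of the nodes along a line, following Fischer, Lynch and Merritt [11]. Correct workers all sample from the same distribution, so the data must change very slowly along the line. The length of the line therefore grows with the budget, and a union bound over it would not give a constant $\rho_0$. Lemma 5 avoids that union bound.

### 5.1 A Family of Losses

Let $\varphi(x)=x+2$ for $x\le-1$, let $\varphi(x)=-x$ for $|x|\le1$, and let $\varphi(x)=x-2$ for $x\ge1$. Put $\lambda=4\epsilon/l$ and $\theta_0=0$. For $s\in[-2,2]$, define
$$L_s(\theta)=l\lambda^2\int_0^{\theta/\lambda}(\varphi(x)-s)\,dx,\qquad\text{so that}\qquad L_s'(\theta)=4\epsilon\,(\varphi(\theta/\lambda)-s).$$
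The derivative is $l$-Lipschitz. Since $|\varphi(x)-s-x|\le4$, the integral is at least $-8$. Hence $L_s(0)-\inf L_s\le128\epsilon^2/l\le\Delta$.

The oracle draws $\xi\in\{-1,1\}$ with probability $P_s(\xi)=(4+\xi s)/8$ and returns $4\epsilon(\varphi(\theta/\lambda)-4\xi)$. It is unbiased, with variance at most $256\epsilon^2\le\sigma^2$. Only the law of $\xi$ depends on $s$.

Suppose first that $n_w\le2f_w$. Split the workers into two sets of size at most $f_w$. Let all nodes follow the protocol, with one set sampling from $P_{-2}$ and the other from $P_2$. This is a legal execution for $L_{-2}$, and also for $L_2$. The derivatives of these losses differ by $16\epsilon$ everywhere. So success for one excludes success for the other, and the same is true of convergence. For one of the two losses, the guarantee has probability at most $1/2$.

This proves the last statement of the theorem and the case $b=2$. From now on $b\ge3$, and we fix a protocol with budget $N\ge1$ and failure probability at most $\rho<\rho_0$.

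### 5.2 The Line

Partition the servers into nonempty sets $S_0,\dots,S_{b-1}$ such that any two cyclically consecutive sets contain at least $h$ servers together. To do so, alternate the sizes $\lceil h/2\rceil$ and $\lfloor h/2\rfloor$, starting with the larger. This uses $\lceil bh/2\rceil\le n_{ps}$ servers, and the rest can be placed anywhere. Partition the workers into sets $W_0,\dots,W_{b-1}$ of size at most $f_w$.

For each integer $z$, let the *blocks* $\mathbf S_z$ and $\mathbf W_z$ be fresh copies of $S_{z\bmod b}$ and $W_{z\bmod b}$. Link every node of $\mathbf S_z$ to the nodes of
$$\mathbf S_{z-1},\ \mathbf S_z,\ \mathbf S_{z+1}\qquad\text{and}\qquad \mathbf W_z,\dots,\mathbf W_{z+b-1}.$$
Since $b\ge3$, each copy is linked to at most one copy of each of its neighbors in the real network. Its remaining links are silent.

Let $K=4bn_wN$ and $s_k=-2+4k/K$. For $0\le k\le K$, *scenario $k$* consists of the $b+1$ blocks
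$$\mathbf S_k,\ \mathbf S_{k+1},\ \mathbf W_{k+1},\dots,\mathbf W_{k+b-1}.$$
Discard the blocks that belong to no scenario. Each remaining block belongs to at most $b$ scenarios. All copies run the protocol in synchronous rounds, with independent draws. A worker block samples from $P_{s_k}$, where $k$ is the first scenario that contains it.

The nodes of scenario $k$ have distinct identities and are linked to one another exactly as in the real network. They include at least $h\ge n_{ps}-f_{ps}$ servers and at least $n_w-f_w$ workers. Every other copy they hear from has an identity outside the scenario. They therefore experience an execution of the real system in which they are the correct nodes, and the adversary simulates the rest of the line. We say that scenario $k$ *fails* if this execution fails for the loss $L_{s_k}$.

### 5.3 Simultaneous Success

**Lemma 5.** *With positive probability, no scenario fails.*

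*Proof.* Each worker of scenario $k$ samples from some $P_s$ with $|s-s_k|\le4b/K$. Since $P_{s_k}(\xi)\ge1/4$, we have $P_s(\xi)\le(1+2b/K)P_{s_k}(\xi)$. The scenario uses at most $n_wN$ samples, and $(1+2b/K)^{n_wN}\le\sqrt e<2$. Hence, under the sampling laws of the line, scenario $k$ fails with probability at most $2\rho$ against *every* strategy of its Byzantine nodes.

Reveal the execution of the line one event at a time. An event is either the delivery of one round's messages or a single draw of a sample or coin. After each event, let $V_k$ be the supremum of the conditional probability that scenario $k$ fails. The conditioning is on the history of its correct nodes, and the supremum is over all strategies its Byzantine nodes could follow from then on. Correct nodes keep the sampling laws of the line. Then:

- **(a)** Initially $V_k\le2\rho$.
- **(b)** A delivery does not increase $V_k$, since the messages delivered are one of the adversary's options. A draw outside scenario $k$ leaves $V_k$ unchanged.
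- **(c)** At a draw inside scenario $k$, the conditional expectation of the new $V_k$ is at most the old value, since the adversary may choose its continuation after seeing the outcome.
- **(d)** Given the history of the whole line, scenario $k$ fails with probability at most $V_k$, since continuing to simulate the line is one strategy.

For each block $U$ of scenario $k$, keep a weight $a_{U,k}$, initially $1$. At every draw made in $U$, multiply it by the ratio of the new $V_k$ to the old one. If the old value is zero, then so is the new one, and we take the ratio to be $1$. By (a) and (b), at all times
$$V_k\le2\rho\prod_{U\text{ in scenario }k}a_{U,k}. \tag{4}$$

By (c), each sum $M_U=\sum_k a_{U,k}$ is a nonnegative supermartingale, and it starts at a value at most $b$. Consider the process
$$Z=\prod_U\max\Bigl\{0,\;1-\frac{M_U}{2b}\Bigr\},$$
stopped when it first reaches zero. At each event at most one factor changes, and the past determines which one. That factor is a convex nonincreasing function of a supermartingale. So $Z$ is a submartingale with values in $[0,1]$.

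There are finitely many blocks, so the initial value $Z_0$ is positive. After any number of events, $\Pr(Z>0)\ge\mathbb E Z\ge Z_0$. Thus $Z$ never reaches zero with probability at least $Z_0$.

On this event all weights stay below $2b$, and (4) gives $V_k\le2\rho(2b)^{b+1}<1$ for all $k$ and at all times. By Lévy's zero–one law, the conditional probability in (d) converges almost surely to the indicator that scenario $k$ fails. So, almost surely on this event, no scenario fails. ∎

*Proof of Theorem 3.* Take an execution of the line in which no scenario fails, and a time late enough for all scenarios. Let $\lambda x_z$ be the model then held by some server of $\mathbf S_z$. For $0\le k\le K$,
$$|\varphi(x_k)-s_k|\le\tfrac14,\qquad|\varphi(x_{k+1})-s_k|\le\tfrac14,\qquad|x_{k+1}-x_k|\le\tfrac14 .$$
Since $s_0=-2$ and $\varphi\ge-1$ on $[-1,\infty)$, we have $x_0<-1$. For $k\le K/2$ we have $s_k\le0$. So $x_k$ and $x_{k+1}$ both avoid the interval $(-7/4,-1/4)$, on which $\varphi>1/4$. A step of length at most $1/4$ cannot cross this interval, so $x_{K/2}<-1$.

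The symmetric argument, starting from $x_{K+1}>1$, gives $x_{K/2}>1$. This is a contradiction. ∎

**Remark.** The servers of [1] share a seed for initialization. Suppose protocols may use any finite public random seed. The proof applies to each value of the seed, so one of the $K+1$ losses has failure probability at least $\rho_0/(K+1)$ on average over the seed. When (1) fails, a fixed system therefore needs $N=\Omega(1/\rho)$. Even with a seed, (1) is the exact condition for a budget logarithmic in $1/\rho$.

## 6 Irrevocable Decisions

A server running WitnessSGD does not know when its output is final. In two cases it can know, with no loss of resilience.

**Theorem 4.** *Suppose $n_w>bf_w$. In each of the following cases, with probability at least $1-\rho$, all correct servers irrevocably decide the same $\epsilon$-stationary model.*

1. *The network is synchronous. The protocol is deterministic, has the budget of Theorem 1, and takes $O(T+n_{ps})$ rounds.*
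2. *The network is asynchronous and $n_{ps}>2f_{ps}$. The protocol uses private coins. For a fixed system, its budget is $O\bigl(T(1+\sigma^2/\epsilon^2)\log(2T/\rho)\bigr)$.*

*Proof of part 1.* Each server will decide the model it holds at a fixed deadline. If only one server is correct, Lemma 2 and the validity argument of Lemma 4 suffice. So assume at least two are correct.

In synchronous rounds, (W1) takes two rounds. Fact (W3) is immediate, because a correct worker forwards to all servers in the same round. The proof of Lemma 3 then gives its part 1 within four rounds and its part 3 within two rounds.

We apply the standard relaying technique of [8, 13], over $n_{ps}$ phases of four rounds each. To publish $m$, server $p$ broadcasts $\mathsf{support}(p,m)$ at the start of phase 1. At the end of phase $r$, a server *extracts* $(p,m)$ if it has accepted $\mathsf{support}(p,m)$ from at least $r$ servers, including $p$. It then broadcasts $\mathsf{support}(p,m)$ itself at the start of the next phase.

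If $p$ is correct, exactly the messages it published are extracted. Suppose $p$ is Byzantine, and the first correct extraction of $(p,m)$ occurs in phase $r$. The supporters counted there are all Byzantine, so $r<n_{ps}$. By the end of phase $r+1$, every correct server has accepted their support and that of the first extractor, and so extracts $(p,m)$. All correct servers thus finish with the same extracted messages.

Allow $2T$ rounds for training, and publish the candidates in this way. Allow two rounds for scoring, and publish the scores in the same way. Then apply the cut rule to the extracted messages and decide. The proof of Lemma 4 applies unchanged. ∎

*Proof of part 2.* We use two known primitives for $n$ asynchronous nodes with reliable authenticated links, of which $f<n/3$ are Byzantine.

- *Reliable broadcast* [14]. For each broadcast, either all correct nodes deliver one and the same message or none delivers. If the sender is correct, they deliver its message.
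- *Agreement on a common subset* [15], instantiated with the private-coin binary agreement of [14]. Suppose nodes mark indices, every index marked by one correct node is eventually marked by all, and all correct nodes' indices are eventually marked. Then, almost surely, the correct nodes output the same nonempty set of marked indices.

If $n_{ps}>3f_{ps}$, let the *committee* be the servers. Otherwise $b=3$, so $n_w>3f_w$, and we let the committee be the workers. Two workers communicate through the servers, and the receiver delivers a message once $f_{ps}+1$ servers have relayed it. This link is reliable and authenticated because $n_{ps}>2f_{ps}$. A worker estimates gradients from its own samples, by Lemma 1 with one worker and no faults.

Let $n$ be the size of the committee and $f$ its fault bound. Every member trains a candidate as in Lemma 2 and reliably broadcasts it. On delivering the candidate of $j$, a member estimates its gradient to accuracy $\epsilon/4$. If the estimate has norm at most $3\epsilon/4$, the member reliably broadcasts a vote for $j$. It marks $j$ after delivering $f+1$ votes for $j$.

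Take $\delta=\rho/(n(T+n))$, and let workers answer at most $T$ training requests and $n$ test requests per member. This gives the budget, and all invocations are good with probability at least $1-\rho$. On that event all correct members are eventually marked, marks become common, and every marked candidate is $\epsilon$-stationary and eventually delivered everywhere.

The committee agrees on a common subset and chooses the candidate with the smallest index in it. If the committee consists of workers, a server decides once $f_w+1$ of them announce the same choice. ∎

## 7 Concluding Remarks

**Summary.** In the architecture of [1], the tolerable numbers of Byzantine servers and workers are linked by condition (1). When it holds, correct servers reach one common model at the fault-free rate in $\epsilon$, up to a logarithm. When it fails, no finite budget suffices. The condition is the same in synchronous and asynchronous networks.

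**Related work.** Among peer-to-peer methods, LEARN [2] requires $n>3f$. MoNNA [3] needs $O(\frac{f+1}{n}\epsilon^{-4})$ gradients per node when $n\ge11f$, and reaches $n>5f$ at a higher cost. Both handle heterogeneous data, which we do not. More recent asynchronous work studies privacy with Byzantine aggregators [18], or keeps a trusted server [19]. Attiya and Schiller [16] showed that non-convex SGD cannot tolerate network partitions, and Theorem 3 likewise exploits separated stationary points. Replicable algorithms [20] obtain identical outputs from shared randomness, which our protocols do not use.

The quantity $2n/h$ comes from Considine et al. [6]. They proved that, given ideal broadcast channels among every $b$ parties, synchronous broadcast with $h$ correct parties out of $n$ is possible exactly when $2n/h<b+1$. Ghinea, Hirt and Liu-Zhang [7] studied the asynchronous case. Our graded evidence and our cyclic partition of the servers follow that line of work. Our setting has no ideal channels, and our lower bound must handle workers that run arbitrary code on identically distributed data.

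The properties in Lemma 3 are those of Srikanth and Toueg [8]. Conditions combining one third and one half, like the first two rows of our table, also arise for two-sided networks in [17]. The weights in Lemma 5 are inspired by the treatment of the Lovász local lemma by Brandt, Maus and Uitto [12].

**Open questions.** First, we do not know the exact condition for irrevocable decisions in an asynchronous network when half or more of the servers are Byzantine. Second, we do not claim that the budget depends optimally on the numbers of machines, and we have not bounded the traffic that Byzantine servers can provoke. Third, it remains to find the corresponding trade-off for heterogeneous data.

## References

[1] E.-M. El-Mhamdi, R. Guerraoui, A. Guirguis, L. N. Hoang, S. Rouault. Genuinely distributed Byzantine machine learning. PODC 2020. arXiv:1905.03853.

[2] E.-M. El-Mhamdi, S. Farhadkhani, R. Guerraoui, A. Guirguis, L. N. Hoang, S. Rouault. Collaborative learning in the jungle. NeurIPS 2021. arXiv:2008.00742.

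[3] S. Farhadkhani, R. Guerraoui, N. Gupta, L. N. Hoang, R. Pinot, J. Stephan. Robust collaborative learning with linear gradient overhead. ICML 2023. arXiv:2209.10931.

[4] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming* 199, 2023.

[5] D. Angluin, M. Fischer, H. Jiang. Stabilizing consensus in mobile networks. DCOSS 2006.

[6] J. Considine, M. Fitzi, M. Franklin, L. Levin, U. Maurer, D. Metcalf. Byzantine agreement given partial broadcast. *Journal of Cryptology* 18, 2005.

[7] D. Ghinea, M. Hirt, C.-D. Liu-Zhang. From partial to global asynchronous reliable broadcast. DISC 2020.

[8] T. K. Srikanth, S. Toueg. Simulating authenticated broadcasts to derive simple fault-tolerant algorithms. *Distributed Computing* 2, 1987.

[9] D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR* 17, 2016.

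[10] Y. Chen, L. Su, J. Xu. Distributed statistical machine learning in adversarial settings: Byzantine gradient descent. arXiv:1705.05491.

[11] M. Fischer, N. Lynch, M. Merritt. Easy impossibility proofs for distributed consensus problems. *Distributed Computing* 1, 1986.

[12] S. Brandt, Y. Maus, J. Uitto. A sharp threshold phenomenon for the distributed complexity of the Lovász local lemma. PODC 2019.

[13] D. Dolev, H. R. Strong. Authenticated algorithms for Byzantine agreement. *SIAM Journal on Computing* 12, 1983.

[14] G. Bracha. Asynchronous Byzantine agreement protocols. *Information and Computation* 75, 1987.

[15] M. Ben-Or, B. Kelmer, T. Rabin. Asynchronous secure computations with optimal resilience. PODC 1994.

[16] H. Attiya, N. Schiller. Asynchronous fully-decentralized SGD in the cluster-based model. arXiv:2202.10862.

[17] A. Constantinescu, M. Dufay, D. Ghinea, R. Wattenhofer. Byzantine stable matching. PODC 2025.

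[18] A. Del Pozzo, A. Desreumaux, M. Gestin, A. Rapetti, S. Tucci-Piergiovanni. Privacy-preserving federated averaging with Byzantine aggregators in asynchronous networks. arXiv:2601.04930.

[19] K. Otsuka, M. Meyer, Y. Takezawa, M. Yamada, A. Koloskova. Robustifying asynchronous SGD via soft throttling. arXiv:2609.39357.

[20] R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC 2022.
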